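# THE OPTIMAL LINEAR RATE PER MATRIX PRODUCT FOR CONVEX REGULARIZED LEAST SQUARES WITH GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with an arbitrary fixed closed convex regularizer, an $m\times n$ Gaussian matrix $A$, and Gaussian noise of positive variance. Cost is the number of products with $A$ and $A^T$. Subproblems that involve only the regularizer and stored vectors are solved exactly. Let $\kappa^2$ be the ratio of the out-of-sample to the in-sample squared residual at the minimizer. Given a bound $\gamma\ge\max\{\kappa,1\}$, we propose a proximal method with stepsize $\gamma$ and subspace memory. For large $m$, with high probability, its objective error decays at a rate arbitrarily close to $1-1/\gamma$ per pair of products. This holds for up to order $m/\gamma$ iterations, after a delay depending only on $\gamma$ and the ratio of the initial error to the noise level. The bound involves neither $n$ nor $\|A\|$. We also prove that, as $m\to\infty$, no randomized algorithm has a better rate over this class. For reconstruction over a convex set that contains the true image, with a tangent cone there of statistical dimension $m_0<m$, every rate above $m_0/m$ is attained and the delay is logarithmic.

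*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C60, 60B20.

*Key words and phrases.* Operator splitting, long stepsizes, Gaussian measurements, matrix-vector complexity, linear convergence, total variation.

## 1. Introduction

This paper concerns the number of products with the data matrix that are needed to solve

$$
\min_{u\in\mathbb R^n}\ F(u):=\tfrac12\|Au-f\|^2+g(u), \tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$ and $g:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex. In image reconstruction, $g$ is typically a total variation penalty $\psi(Bu)$ plus the indicator function of a convex set. When $A$ is large and dense, products with $A$ and $A^T$ are the expensive operations.

Bregman operator splitting (BOS) [20] replaces the fidelity term by its linearization and a proximal term. If the subproblem in $g$ is solved to completion, the resulting step is

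$$
u_{j+1}=\operatorname{prox}_{\gamma g}\big(u_j-\gamma A^T(Au_j-f)\big), \tag{1.2}
$$

and the standard stepsize is $\gamma=1/\|A\|^2$. Much longer steps often work better. The method of [9] tries Barzilai–Borwein stepsizes under a line search. Chen, Li, Ouyang and Pasiliao [10] combined this strategy with Nesterov's acceleration. The contribution of the fidelity term to their error bound is of order $\|A\|^2/k^2$, just as it is without long steps. For worst-case matrices this order cannot be improved [17].

The synthetic tests in [10], however, use random matrices and Gaussian noise. We ask how long the steps should be on such data, and what rate is the best possible. Our model is

$$
A_{ij}\sim N(0,1/m),\qquad f=Au^\dagger+\xi,\qquad \xi_i\sim N(0,\sigma^2/m),\qquad \sigma>0. \tag{1.3}
$$

All entries of $A$ and $\xi$ are independent. The image $u^\dagger$, the function $g$ and the starting point $u_0$ are deterministic. Let $u^*$ be the minimizer of (1.1) nearest to $u^\dagger$, and define

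$$
r^*=Au^*-f,\qquad \kappa=\frac{\sqrt{\sigma^2+\|u^*-u^\dagger\|^2}}{\|r^*\|}. \tag{1.4}
$$

We set $\kappa=\infty$ if there is no minimizer or $r^*=0$. The numerator is the root mean square residual of $u^*$ on an independent copy of the data. Thus $\kappa$ is moderate whenever the residual is comparable to the noise and the reconstruction error is not much larger.

We propose a version of (1.2) that remembers all earlier products and uses one new product with each of $A$ and $A^T$ per iteration. Let $\gamma\ge1$, $0<\delta<1$ and $k+2\le\delta m/(8\gamma)$. Theorem 3.7 shows that, outside an event of probability at most $m^{3/2}\exp(-\delta^2m/(128\gamma))$, the condition $\kappa\le\gamma$ implies

$$
F(\hat u_k)-F(u^*)\le E_0\Big(1-\frac{1-\delta}{\gamma}+\frac{4D^2}{k\sigma^2}\Big)^k, \tag{1.5}
$$

where

$$
D=\|u_0-u^\dagger\|,\qquad E_0=\|u^*-u_0\|^2+4\gamma^2\|r^*\|^2 .
$$

Nothing is assumed about $g$ beyond closed convexity, and $n$ is arbitrary. The stepsize that the bound calls for is $\kappa$, which is about $\kappa(1+\sqrt{n/m})^2$ times the standard one. Theorem 4.1 shows that no algorithm improves on the factor $1-1/\gamma$ for large $m$, even when $g=0$. In terms of the linear rate, therefore, no convex regularizer is harder than unregularized least squares with the same $\kappa$.

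Three restrictions should be kept in mind. We count only products with $A$ and $A^T$, and our subproblem is a proximal map of $g$ in a metric that is a low-rank modification of a multiple of the identity. The last term in (1.5) is a delay of order $\gamma D^2/\sigma^2$ iterations, which we make logarithmic in $D/\sigma$ only for constrained reconstruction. Finally, the proofs use the real Gaussian model (1.3).

Several lines of earlier work are close to ours. Error bounds give linear convergence for structured regularizers, with instance-dependent constants [21]. Restricted strong convexity gives explicit rates down to the statistical error [1].

For a general convex constraint, Oymak, Recht and Soltanolkotabi [18] express the rate of projected gradient through the number $m_0$ of measurements at the recovery threshold. They obtain the factor $6.85\,m_0/m$ for the squared error, and a factor below one and independent of $n$ when $m>4m_0$. For all $m>m_0$, their factor deteriorates as $n/m$ grows. Their steps are cheaper than ours, and their bounds stop at a noise floor. Theorem 3.8 gives every factor above $m_0/m$, for every ratio $m/m_0>1$, with the error measured against the exact optimal value.

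Approximate message passing also has rates independent of $\|A\|$, and for the Lasso the quantity $1-1/\kappa$ can be read from its state evolution [3]. That theory, including its nonseparable version [6], lets the dimensions tend to infinity at a fixed ratio and iteration count. Finite-sample versions such as [16] have remainder terms that are polynomial in $1/m$. For fixed $\gamma$ and $D/\sigma$, the bound (1.5) reaches relative errors that are exponentially small in $m$.

The proof draws on the following known ideas.

- Our algorithm extends Golub–Kahan bidiagonalization [13]. Karmarkar, O'Carroll and Sidford [15] save products in matrix games by moving an explored low-rank part of the matrix into the subproblem.
- We condition on explored directions as Bolthausen does [7].
- The relation between $\kappa$ and the degrees of freedom of $u^*$ is known from risk estimation [4, 5]. We prove an exponential-moment form that is free of $n$. It uses Gordon's auxiliary objective [14, 19] and the change of variables behind the Kac–Rice formula, which is applied to empirical risk minimization in [2].
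- The lower bound adapts the analysis of conjugate gradients on Wishart matrices [11]. Related lower bounds appear in [8, 12].

The main new observation is that removing the explored directions leaves another Gaussian problem of the same form, whose value of $\kappa$ is essentially no larger. A single monotonicity inequality then gives the sharp contraction at every accuracy.

### 1.1 Outline of the paper

Section 2 describes the algorithm. Section 3 proves (1.5) and applies it to constrained reconstruction. Section 4 proves the matching lower bound, and Section 5 concludes.

### 1.2 Notation and terminologies

Vector norms are Euclidean, $F^*=F(u^*)$, and $t_+=\max\{t,0\}$. The compression of a symmetric operator to a subspace is its restriction followed by the orthogonal projection onto that subspace. A function on a Euclidean space is called *regular* if it is finite, $C^2$ and strongly convex. The statistical dimension of a closed convex cone is the expected squared norm of the projection of a standard Gaussian vector onto it.

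## 2. Proposed algorithm

After $j$ iterations we have the subspaces

$$
X_j=\operatorname{span}\{u_i-u_0:i\le j\},\qquad Y_j=\operatorname{span}\{Au_i-f:i\le j\},
$$

with orthonormal bases $e_1,\dots,e_j$ and $y_0,\dots,y_j$. Let $P_j$ and $Q_j$ be the orthogonal projections onto the complements $X_j^\perp$ and $Y_j^\perp$. With $r_0=Au_0-f$, the stored vectors $A^Ty_i$ determine the model

$$
F_j(u)=\frac12\sum_{i=0}^j\big(\langle A^Ty_i,u-u_0\rangle+\langle y_i,r_0\rangle\big)^2+g(u)
=\tfrac12\|(I-Q_j)(Au-f)\|^2+g(u).
$$

Since $r_0\in Y_j$ and $AX_j\subseteq Y_j$, we have

$$
Q_j(Au-f)=Q_jAP_j(u-u_0),\qquad F(u)=F_j(u)+\tfrac12\|Q_jAP_j(u-u_0)\|^2. \tag{2.1}
$$

Only the last term is unknown, and we replace it by a proximal term.

---

**Algorithm 1** Proximal method with subspace memory

Choose $u_0\in\mathbb R^n$ and $\gamma\ge1$. Set $X_0=\{0\}$ and $y_0=r_0/\|r_0\|$. Compute $A^Ty_0$.

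**For** $j=0,\dots,k-1$:

1. Compute
$$u_{j+1}=\arg\min_u\Big\{F_j(u)+\frac1{2\gamma}\|P_j(u-u_0)\|^2\Big\},\qquad d_j=P_j(u_{j+1}-u_0).$$
2. If $d_j=0$, stop and output $\hat u_k=u_{j+1}$.
3. Set $e_{j+1}=d_j/\|d_j\|$, $\ \beta_j=\|Q_jAe_{j+1}\|$ and $y_{j+1}=Q_jAe_{j+1}/\beta_j$. Compute $A^Ty_{j+1}$.

**EndFor**

Output $\hat u_k=\arg\min_u\{F_k(u)+\|P_k(u-u_0)\|^2\}$.

---

The algorithm uses at most $k+1$ products with each of $A$ and $A^T$. We shall see that, for $k<m$, almost surely $r_0\ne0$ and all $\beta_j>0$. Then $A$ is injective on $X_j$, so every subproblem is strongly convex.

The optimality condition in step 1 is

$$
-A^T(I-Q_j)(Au_{j+1}-f)-d_j/\gamma\in\partial g(u_{j+1}). \tag{2.2}
$$

If $d_j=0$, then (2.1) and (2.2) show that $u_{j+1}$ minimizes $F$. In general, (2.2) says that

$$
u_{j+1}=\operatorname{prox}_{\gamma g}(\bar u-\gamma A^T\bar r),
$$

where $\bar u$ is the projection of $u_{j+1}$ onto $u_0+X_j$ and $\bar r$ is the projection of its residual onto $Y_j$. So step 1 is the step (1.2) with $2j+1$ extrapolation coefficients determined implicitly. For $g=0$, the vectors $e_j$ and $y_j$ are the Golub–Kahan vectors, up to sign.

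## 3. Convergence analysis

Throughout this section,

$$
\gamma\ge1,\quad 0<\delta<1,\quad 1\le k\le\frac{\delta m}{8\gamma}-2,\quad
\beta=\frac1{1-\delta/2},\quad z=\frac{\delta^2m}{128\gamma}. \tag{3.1}
$$

Statements about an index $j$ apply when the algorithm reaches that index. We measure the unexplored parts of the solution and of its residual by

$$
w_j=P_j(u^*-u_0),\qquad \Phi_j=\|w_j\|^2+\beta^2\gamma^2\|Q_jr^*\|^2 .
$$

The sequence $\Phi_j$ is nonincreasing, and $\Phi_0\le E_0$ because $\beta<2$. The first lemma is deterministic.

**Lemma 3.1.** *If $d_j\neq0$ and $0<\beta_j\le\beta$, then*

$$
\Phi_j-\Phi_{j+1}\ge2\gamma\|Q_jr^*\|^2,\qquad
\|A(u_{j+1}-u^*)\|^2\le17(\Phi_j-\Phi_{j+1}). \tag{3.2}
$$

*Proof.* Put

$$
a_j=\langle w_j,e_{j+1}\rangle,\qquad b_j=\langle r^*,y_{j+1}\rangle,\qquad S=a_j/\gamma+\beta_jb_j,
$$

$$
E=\|Q_jr^*\|^2+\|(I-Q_j)A(u_{j+1}-u^*)\|^2 .
$$

Apply the monotonicity of $\partial g$ to (2.2) and to $-A^Tr^*\in\partial g(u^*)$. This gives

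$$
0\le-\|(I-Q_j)A(u_{j+1}-u^*)\|^2+\langle Q_jr^*,A(u_{j+1}-u^*)\rangle-\frac1\gamma\langle d_j,d_j-w_j\rangle .
$$

By (2.1),

$$
Q_jA(u_{j+1}-u^*)=\beta_j\|d_j\|y_{j+1}-Q_jr^*. \tag{3.3}
$$

Substitution yields $\|d_j\|S\ge E+\|d_j\|^2/\gamma$. Hence $\|d_j\|\le\gamma S$ and $4E\le\gamma S^2$. On the other hand,

$$
\Phi_j-\Phi_{j+1}=a_j^2+\beta^2\gamma^2b_j^2\ge\tfrac12\gamma^2S^2\ge\max\{2\gamma E,\ \tfrac12\|d_j\|^2\}.
$$

This proves the first inequality. The second follows because (3.3) gives $\|A(u_{j+1}-u^*)\|^2\le2E+8\|d_j\|^2$. $\square$

To use Lemma 3.1 we must bound $\beta_j$, and we must bound $\|w_j\|$ in terms of $\|Q_jr^*\|$. Both bounds rest on the following standard conditioning fact.

**Lemma 3.2.** *Let $G$ have independent $N(0,1/m)$ entries. Suppose products $Gx$ and $G^Ty$ are requested in sequence, each request being a measurable function of the earlier answers. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors $x$ and $y$ used so far. Conditionally on the answers, the block of $G$ from $\mathcal X^\perp$ to $\mathcal Y^\perp$ has independent $N(0,1/m)$ entries in any orthonormal bases determined by the answers.*

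*Proof.* We use induction on the number of requests. Everything outside the stated block is known. After a rotation determined by the earlier answers, a new request reveals at most one row or column of the block. The remaining entries are independent of it. $\square$

We include the noise as a column of the matrix. Set

$$
G=[A,\,-\xi/\sigma],\qquad x(u)=(u-u^\dagger,\sigma),\qquad x^*=x(u^*).
$$

Then $G$ has independent $N(0,1/m)$ entries and $Gx(u)=Au-f$. Define $\phi(x(u))=g(u)$, and let $\phi=\infty$ off this hyperplane. Then $x^*$ is the minimizer of least norm of $\frac12\|Gx\|^2+\phi(x)$, and $\kappa=\|x^*\|/\|Gx^*\|$.

Let $\mathcal X_j$ be the span of $x(u_0)$ and $X_j\times\{0\}$, so that $G\mathcal X_j=Y_j$. Let $\Pi_j$ be the projection onto $\mathcal X_j^\perp$. Let $\mathcal F_j$ be the $\sigma$-field generated by $Gx(u_0)$ and by the products $G(e_i,0)$ and $G^Ty_i$ with $i\le j$. The model $F_j$ is $\mathcal F_j$-measurable. By Lemma 3.2, the block

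$$
G_j=Q_jG|_{\mathcal X_j^\perp}
$$

is conditionally an $(m-j-1)\times(n-j)$ Gaussian matrix.

For an $\mathcal F_j$-measurable unit vector $e\in X_j^\perp$ we have $Q_jAe=G_j\Pi_j(e,0)$. Moreover $0<\|\Pi_j(e,0)\|\le1$, since $\sigma>0$. Thus $Q_jAe\ne0$ almost surely, which justifies the claim in Section 2. Gaussian concentration gives

$$
\mathbb P\{\|Q_jAe\|>1+t\mid\mathcal F_j\}\le\exp(-mt^2/2),\qquad t\ge0. \tag{3.4}
$$

The next lemma relates the ratio $\|Gx\|/\|x\|$ at a minimizer to a trace. We state it for general dimensions, because it will also be applied to each $G_j$.

**Lemma 3.3.** *Let $G\in\mathbb R^{p\times N}$, $p\ge2$, have independent $N(0,1/p)$ entries. Let $\varphi$ be a deterministic regular function, and let $x$ minimize $\frac12\|Gx\|^2+\varphi(x)$. Almost surely, $Gx=0$ implies $x=0$. When $Gx\ne0$, put*

$$
\omega=\frac{\|Gx\|}{\|x\|},\qquad h=\frac{x}{\|x\|}-\frac{G^TGx}{\|Gx\|},\qquad
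V=I-G\big(\nabla^2\varphi(x)+G^TG\big)^{-1}G^T,
$$

*and let $V_\perp$ be the compression of $V$ to $(Gx)^\perp$. Then $0\preceq V\preceq I$. For every $t>0$ and every open set $O\subseteq\mathbb R^N$,*

$$
\mathbb E\Big[\mathbf 1_{\{Gx\neq0,\ h\in O\}}\det\big(I+(t-1)V_\perp\big)\,\mathrm e^{-(t-1)p\omega}\Big]\le4\sqrt p\ \mathbb P\{\zeta\in O\}, \tag{3.5}
$$

*where $\zeta\sim N(0,I_N/p)$.*

*Proof.* If $Gx=0$, then $\nabla\varphi(x)=0$, so $x$ is the deterministic minimizer of $\varphi$. If that point is nonzero, it lies in $\ker G$ with probability zero. The bounds on $V$ follow from $\nabla^2\varphi\succ0$.

The definitions of $\omega$, $h$ and $V_\perp$ make sense at any point $x$ with $Gx\ne0$. Let $\chi(x)\ge0$ denote the expression inside the expectation in (3.5) at such a point, and let $\chi(x)=0$ elsewhere.

First fix a deterministic $x\ne0$. Write

$$
\bar x=x/\|x\|,\quad P=I-\bar x\bar x^T,\quad a=G^TG\bar x/\omega,\quad W=G^TG-aa^T,\quad M=\nabla^2\varphi(x)+aa^T.
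$$

Then $h=\bar x-a$, $\ \langle a,\bar x\rangle=\omega$ and $G^TGx=\|x\|\omega a$. By rotation invariance, $\omega$, $Pa$ and $W$ are independent. Also $p\omega^2$ is chi-square with $p$ degrees of freedom, $Pa\sim N(0,P/p)$, and $W$ is a Wishart matrix on $\bar x^\perp$ with $p-1$ degrees of freedom and scale $1/p$.

Let $U$ be an orthonormal basis matrix of $(Gx)^\perp$. Then $W=G^TUU^TG$ and $V_\perp=I-U^TG(M+W)^{-1}G^TU$. Sylvester's identity gives

$$
\det\big(I+(t-1)V_\perp\big)\det(M+W)=t^{p-1}\det(M+W/t). \tag{3.6}
$$

We average (3.6) over $W$. Let $\Sigma\succ0$ be the Schur complement of $\langle\bar x,M\bar x\rangle$ in $M$, with eigenvalues $\lambda_i$. For a symmetric $Z$ supported on $\bar x^\perp$, in an eigenbasis of $\Sigma$,

$$
\det(M+Z)=\langle\bar x,M\bar x\rangle\sum_J\det Z_{JJ}\prod_{i\notin J}\lambda_i .
$$

In particular, $\det(M+\omega P)=\sum_lc_l\omega^l$, where the coefficients $c_l\ge0$ depend only on $M$. A principal minor of $W$ of order $l\le p-1$ has mean $(p-1)!/((p-1-l)!\,p^l)$, and larger minors vanish. Therefore

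$$
\begin{aligned}
\mathbb E_W\,t^{p-1}\det(M+W/t)
&=\frac{(p-1)!}{(p\omega)^{p-1}}\sum_{l\le p-1}c_l\,\omega^l\,\frac{(tp\omega)^{p-1-l}}{(p-1-l)!}\\
&\le \mathrm e\sqrt p\ \omega^{1-p}\,\mathrm e^{tp\omega-p}\det(M+\omega P).
\end{aligned} \tag{3.7}
$$

Here we used $y^i/i!\le \mathrm e^y$ and $p!\le \mathrm e\sqrt p\,(p/\mathrm e)^p$.

Next compare $a$ with $a'=\bar x-\zeta$. Their components orthogonal to $\bar x$ have the same law, and $\omega'=\langle a',\bar x\rangle$ is $N(1,1/p)$ and independent of $Pa'$. By $\Gamma(y)\ge\sqrt{2\pi/y}\,(y/\mathrm e)^y$, the ratio of the densities of $\omega$ and $\omega'$ on $(0,\infty)$ satisfies

$$
\frac{2(p/2)^{p/2}\,\Gamma(p/2)^{-1}\omega^{p-1}\mathrm e^{-p\omega^2/2}}{\sqrt{p/(2\pi)}\ \mathrm e^{-p(\omega-1)^2/2}}
\le\sqrt2\,\omega^{p-1}\mathrm e^{p-p\omega}. \tag{3.8}
$$

Consider the strongly convex function

$$
\Psi_\zeta(x)=\varphi(x)+\tfrac12\big(\|x\|-\langle\zeta,x\rangle\big)_+^2 .
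$$

On the open set $\Omega_\zeta=\{x:\|x\|>\langle\zeta,x\rangle\}$, which is where $\omega'>0$, its derivatives are

$$
\nabla\Psi_\zeta=\nabla\varphi+\|x\|\omega'a',\qquad \nabla^2\Psi_\zeta=\nabla^2\varphi+a'a'^T+\omega'P .
$$

When (3.7), (3.8) and the factor $\mathrm e^{-(t-1)p\omega}$ are multiplied, the powers of $\omega$ and the exponentials cancel. Since $\sqrt2\,\mathrm e<4$, every probability density $\nu$ on $\mathbb R^N$ satisfies

$$
\mathbb E\big[\chi(x)\det(M+W)\,\nu(\nabla\varphi(x)+G^TGx)\big]
\le4\sqrt p\ \mathbb E\big[\mathbf 1_{\{\zeta\in O,\ x\in\Omega_\zeta\}}\det\nabla^2\Psi_\zeta(x)\ \nu(\nabla\Psi_\zeta(x))\big].
$$

Now integrate in $x$. The map $x\mapsto\nabla\varphi(x)+G^TGx$ is a diffeomorphism of $\mathbb R^N$ with Jacobian determinant $\det(M+W)$. Denote its inverse by $b\mapsto x_b$. The map $\nabla\Psi_\zeta$ is injective on $\Omega_\zeta$. Tonelli's theorem and a change of variables on each side give

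$$
\mathbb E\int\chi(x_b)\,\nu(b)\,db\le4\sqrt p\ \mathbb P\{\zeta\in O\}.
$$

For each $G$, the function $b\mapsto\chi(x_b)$ is lower semicontinuous, and $b=0$ corresponds to the minimizer. Take $\nu$ uniform on balls shrinking to the origin. Fatou's lemma gives (3.5). $\square$

Lemma 3.3 does not depend on the smoothness or convexity constants of $\varphi$. This allows its consequences to pass to $\phi$.

**Lemma 3.4.** *Let $\mathcal B$ be a measurable set of pairs $(G,x)$ whose section for each $G$ is open. Let $x_\varphi$ minimize $\frac12\|Gx\|^2+\varphi(x)$. If $\mathbb P\{(G,x_\varphi)\in\mathcal B\}\le\eta$ for every deterministic regular $\varphi$, then*

$$
\mathbb P\{x^*\text{ exists and }(G,x^*)\in\mathcal B\}\le\eta .
$$

*Proof.* By openness and Fatou's lemma, the bound is preserved under pointwise limits of the minimizers, on the event that the limit exists.

Mollify the Moreau envelope of $\phi$ with parameter $1/i$ to obtain a smooth convex function $\phi_i$ that is uniformly within $1/i$ of the envelope. For fixed $\epsilon>0$, the function $\phi_i+\epsilon\|\cdot\|^2$ is regular. As $i\to\infty$, the associated minimizers converge to the minimizer associated with $\phi+\epsilon\|\cdot\|^2$. As $\epsilon\downarrow0$, the latter converges to the minimizer of least norm whenever one exists. $\square$

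We can now show that removing the explored directions increases $\kappa$ by at most the factor $\beta$. The loss does not compound over the iterations, however small $\Pi_jx^*$ becomes.

**Lemma 3.5.** *Outside an event of probability at most $4(k+2)\sqrt m\,\mathrm e^{-z}$, the condition $\kappa\le\gamma$ implies*

$$
\|\Pi_jx^*\|\le\beta\kappa\,\|Q_jr^*\|,\qquad 0\le j\le k. \tag{3.9}
$$

*Proof.* It suffices to show that, outside such an event, $x=x^*$ satisfies

$$
\|x\|\,\|Q_jGx\|\ge\Big[\Big(1-\frac\delta4\Big)\|Gx\|-\frac{\delta}{4\gamma}\|x\|\Big]\|\Pi_jx\|,\qquad0\le j\le k. \tag{3.10}
$$

Indeed, if $\kappa\le\gamma$, the bracket is at least $(1-\delta/2)\|x^*\|/\kappa$.

Condition (3.10) is closed in $x$. By Lemma 3.4, we may prove it for $x=x_\varphi$ with $\varphi$ regular. In doing so we keep the subspaces that Algorithm 1 generates with the original $g$. The inequality is trivial when $\Pi_jx=0$. Otherwise put

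$$
\omega=\|Gx\|/\|x\|,\qquad \omega_j=\|Q_jGx\|/\|\Pi_jx\|,\qquad s=\delta/8 .
$$

Apply (3.5) to $G$ with $t=1-s$ and $O$ the whole space. By Markov's inequality, outside an event of probability $4\sqrt m\,\mathrm e^{-z}$,

$$
\log\det(I-sV_\perp)+sm\omega\le z .
$$

Since $\log(1-s\lambda)\ge-s\lambda/(1-s)$ for $0\le\lambda\le1$, it follows that

$$
\operatorname{tr}V\ge(1-s)m\omega-z/s. \tag{3.11}
$$

Now condition on $\mathcal F_j$. For $x'\in\mathcal X_j^\perp$ define

$$
\varphi_j(x')=\min_{x''\in\mathcal X_j}\Big\{\varphi(x'+x'')+\tfrac12\|(I-Q_j)G(x'+x'')\|^2\Big\}.
$$

This function is $\mathcal F_j$-measurable. It is strongly convex, and it is $C^2$ by the implicit function theorem. Because $Q_jG$ vanishes on $\mathcal X_j$, the vector $\Pi_jx$ minimizes

$$
\tfrac12\|G_jx'\|^2+\varphi_j(x'),
$$

and its residual in this reduced problem is $Q_jGx$. Let $V_j$ be the matrix of Lemma 3.3 for the reduced problem.

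We claim that $V_j$ is the compression of $V$ to $Y_j^\perp$. The matrix $V$ is the derivative at $b=0$ of the optimal residual $Gx+b$ of the problem $\min\{\frac12\|Gx+b\|^2+\varphi(x)\}$. For $b\in Y_j^\perp$, with the subspaces held fixed, that problem reduces to $\min\{\frac12\|G_jx'+b\|^2+\varphi_j(x')\}$, whose residual is $Q_j(Gx+b)$. This proves the claim.

Thus $V_{j,\perp}$ is a compression of $V$ to a subspace of codimension $j+2$. Since $0\preceq V\preceq I$,

$$
\operatorname{tr}V_{j,\perp}\ge\operatorname{tr}V-(k+2). \tag{3.12}
$$

Let $p=m-j-1$. Apply Lemma 3.3 conditionally to $\sqrt{m/p}\,G_j$ and $(m/p)\varphi_j$, with $t=1+s$. The rescaling changes neither the minimizer nor $V_j$. Outside an event of probability $4\sqrt m\,\mathrm e^{-z}$, we obtain

$$
s(1-s)\operatorname{tr}V_{j,\perp}\le\log\det(I+sV_{j,\perp})\le s\sqrt{mp}\,\omega_j+z\le sm\omega_j+z. \tag{3.13}
$$

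Combining (3.11)–(3.13) and using (3.1) gives

$$
m\omega_j\ge(1-2s)m\omega-\frac{2z}s-(k+2)\ge\Big(1-\frac\delta4\Big)m\omega-\frac{\delta m}{4\gamma}.
$$

This is (3.10). We have excluded at most $k+2$ events. $\square$

Lemma 3.5 controls $\|\Pi_jx^*\|$, whereas $\Phi_j$ contains the larger quantity $\|w_j\|$. Put $v_j=P_j(u_0-u^\dagger)$. The space $\mathcal X_j$ is the orthogonal sum of $X_j\times\{0\}$ and the span of $(v_j,\sigma)$. Hence

$$
\|\Pi_jx^*\|^2=\|w_j\|^2-\frac{\langle w_j,v_j\rangle^2}{\|v_j\|^2+\sigma^2}. \tag{3.14}
$$

The next lemma shows that the last term causes a bounded delay and does not affect the rate.

**Lemma 3.6.** *Suppose that $k$ iterations are completed, $\kappa\le\gamma$, all $\beta_j\le\beta$, and (3.9) holds. Let $q=1/(\beta^2\gamma)$. Then for $0\le i<k$,*

$$
\Phi_k\le\Phi_i\Big(1-q+\frac{4\|v_i\|^2}{(k-i)\sigma^2}\Big)^{k-i}. \tag{3.15}
$$

*Proof.* We may assume $\Phi_k>0$. Define

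$$
t_j=1-\frac{\Phi_{j+1}}{\Phi_j},\qquad \theta_j=\frac{\langle w_j,v_j\rangle^2}{\Phi_j}\le\|v_j\|^2 .
$$

By (3.2), (3.9) and (3.14),

$$
\Phi_j-\Phi_{j+1}\ge2q\beta^2\gamma^2\|Q_jr^*\|^2\ge q\Big(\Phi_j-\frac{\langle w_j,v_j\rangle^2}{\|v_j\|^2+\sigma^2}\Big).
$$

Thus $t_j\ge q\sigma^2/(\theta_j+\sigma^2)$, that is,

$$
t_j\ge q-t_j\theta_j/\sigma^2. \tag{3.16}
$$

Let $\nu_j=\langle v_j,e_{j+1}\rangle$, and let $a_j$ be as in Lemma 3.1. We have $\langle w_j,v_j\rangle=\langle w_{j+1},v_{j+1}\rangle+a_j\nu_j$ and $a_j^2\le t_j\Phi_j$. By the Cauchy–Schwarz inequality,

$$
\theta_j\le\Big(\sqrt{(1-t_j)\theta_{j+1}}+\sqrt{t_j}\,|\nu_j|\Big)^2\le(1-t_j/2)(\theta_{j+1}+2\nu_j^2).
$$

Multiplying by $1+t_j/2$ gives

$$
\tfrac12t_j\theta_j\le\theta_{j+1}-\theta_j+2\big(\|v_j\|^2-\|v_{j+1}\|^2\big).
$$

Sum over $i\le j<k$ and use $\theta_k\le\|v_k\|^2$. The result is $\sum t_j\theta_j\le4\|v_i\|^2$. By (3.16),

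$$
\sum_{j=i}^{k-1}t_j\ge(k-i)q-4\|v_i\|^2/\sigma^2 .
$$

The arithmetic–geometric mean inequality, applied to $\Phi_k/\Phi_i=\prod(1-t_j)$, proves (3.15). $\square$

We now state the main result.

**Theorem 3.7.** *Assume (1.3) and (3.1). Outside an event of probability at most*

$$
m^{3/2}\exp\big(-\delta^2m/(128\gamma)\big),
$$

*the output of Algorithm 1 has the following properties.*

*(i) If $\kappa\le\gamma$, then*

$$
F(\hat u_k)-F^*\le E_0\Big(1-\frac{1-\delta}\gamma+\frac{4D^2}{k\sigma^2}\Big)^k .
$$

*(ii) If $\kappa\sqrt{1+D^2/\sigma^2}\le\gamma$, then*

$$
F(\hat u_k)-F^*\le E_0\Big(1-\frac{1-\delta}\gamma\Big)^k .
$$

*Proof.* If the algorithm stops in step 2, its output is a minimizer. Otherwise put $\hat d=P_k(\hat u_k-u_0)$, which is $\mathcal F_k$-measurable. By (3.4), each of the inequalities

$$
\beta_j\le\beta\quad(0\le j<k),\qquad\|Q_kA\hat d\|\le\sqrt2\,\|\hat d\|
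$$

fails with probability at most $\mathrm e^{-z}$. Together with the event of Lemma 3.5, the excluded probability is at most $5(k+2)\sqrt m\,\mathrm e^{-z}\le m^{3/2}\mathrm e^{-z}$.

By (2.1) and the definition of $\hat u_k$,

$$
F(\hat u_k)\le F_k(\hat u_k)+\|\hat d\|^2\le F_k(u^*)+\|w_k\|^2\le F^*+\Phi_k. \tag{3.17}
$$

Part (i) follows from Lemma 3.6 with $i=0$, since $\|v_0\|=D$ and $q\ge(1-\delta)/\gamma$.

For (ii), (3.14) and (3.9) give

$$
\|w_j\|^2\le(1+D^2/\sigma^2)\|\Pi_jx^*\|^2\le\beta^2\gamma^2\|Q_jr^*\|^2 .
$$

Hence $\Phi_{j+1}\le(1-q)\Phi_j$ by (3.2). $\square$

Under (i), the error is at most $\epsilon E_0$ as soon as

$$
k\ge\frac{\gamma}{1-\delta}\Big(\log\frac1\epsilon+\frac{4D^2}{\sigma^2}\Big),
$$

provided $k$ lies in the range (3.1).

The stepsize was used only through Lemma 3.1. The monotonicity of $\Phi_j$ and the bound on $\sum t_j\theta_j$ hold for any prescribed sequence of positive stepsizes. For such a sequence, the bounds of Theorem 3.7 remain valid with $k$ on their right-hand sides replaced by the number of steps of size $\gamma$, if that number is positive. If no bound on $\kappa$ is known, one can use the stepsize $2^i$ on a fraction of the iterations proportional to $(i+1)^{-2}$. Within the range (3.1), this costs a factor $O(\log^2(2+\kappa))$.

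We next treat constrained reconstruction, where $\kappa$ can be bounded in advance. An example is the set of images in a box whose total variation is at most that of $u^\dagger$.

**Theorem 3.8.** *Fix $0<\rho<\vartheta<1$, and put $\bar\rho=(\rho+\vartheta)/2$ and $\gamma=1/(1-\bar\rho)$. Assume (1.3), and let $g$ be the indicator function of a closed convex set $\mathcal U\ni u^\dagger$. Suppose that the tangent cone $\mathcal K$ of $\mathcal U$ at $u^\dagger$ has statistical dimension $m_0\le\rho m$. There are constants $c,C>0$, depending only on $\rho$ and $\vartheta$, such that for $1\le k\le cm$,*

$$
F(\hat u_k)-F^*\le\sigma^2(2+D/\sigma)^C\,\vartheta^k
$$

*with probability at least $1-C\mathrm e^{-cm}$.*

*Proof.* Constants in this proof depend only on $\rho$ and $\vartheta$. Define $\delta\in(0,1)$ by $(1-\delta)/\gamma=1-\vartheta$, and take $c$ small enough for (3.1).

Gordon's theorem [14] implies that, for a closed convex cone of statistical dimension $m_1$, with probability at least $1-\mathrm e^{-t^2/2}$ every $x$ in the cone satisfies

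$$
\sqrt m\,\|Gx\|\ge(\sqrt{m-1}-\sqrt{m_1}-t)\|x\| .
$$

Apply this to $\mathcal K\times\mathbb R$, and let $\mu=(1-\sqrt\rho)/2$. With probability at least $1-C\mathrm e^{-cm}$,

$$
\|Gx(u)\|\ge\mu\|x(u)\|\quad(u\in\mathcal U),\qquad\|\xi\|\le2\sigma. \tag{3.18}
$$

On this event a minimizer exists, $0<\|r^*\|\le2\sigma$, and $\|x^*\|\le2\sigma/\mu$.

We next show that $\kappa\le\gamma$ with high probability. Put

$$
h=\frac{x^*}{\|x^*\|}-\frac{G^Tr^*}{\|r^*\|},\qquad\Delta=(u^*-u^\dagger,0),
$$

and let $\pi(h)$ be the norm of the projection of $h$ onto $\mathcal K\times\{0\}$. Optimality of $u^*$ gives $\langle G^Tr^*,\Delta\rangle\le0$. Therefore

$$
\|\Delta\|^2/\|x^*\|\le\langle h,\Delta\rangle\le\pi(h)\|\Delta\| .
$$

It follows that

$$
1-\frac1\kappa=\frac{\langle h,x^*\rangle}{\|x^*\|}\le\pi(h)^2+|h_{n+1}| .
$$

Let $O$ be the open set of vectors for which the last expression exceeds $\bar\rho$. For $\zeta\sim N(0,I/m)$ we have $\mathbb E\,\pi(\zeta)\le\sqrt\rho$, so Gaussian concentration gives $\mathbb P\{\zeta\in O\}\le C\mathrm e^{-cm}$. By Lemma 3.3 with $t=1$ and Lemma 3.4,

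$$
\mathbb P\{r^*\ne0,\ h\in O\}\le4\sqrt m\,C\mathrm e^{-cm}.
$$

After adjusting the constants, we may assume (3.18), $\kappa\le\gamma$, and the inequalities used in the proof of Theorem 3.7. We may also assume that the algorithm does not stop early.

Since $u_{j+1}\in\mathcal U\cap(u_0+X_{j+1})$, (3.18) gives

$$
\|w_{j+1}\|\le\|u_{j+1}-u^*\|\le\frac{2\|r^*\|+\|A(u_{j+1}-u^*)\|}{\mu}.
$$

The second inequality in (3.2) now yields $\Phi_{j+1}\le C_1\sigma^2+C_1(\Phi_j-\Phi_{j+1})$ for a constant $C_1$. Equivalently,

$$
\Phi_{j+1}-C_1\sigma^2\le\frac{C_1}{1+C_1}\,(\Phi_j-C_1\sigma^2).
$$

Also $\Phi_0\le C(\sigma^2+D^2)$. So there is an integer $i\le C\log(2+D/\sigma)$ such that $\Phi_i\le(C_1+1)\sigma^2$ whenever $i\le k$. In that case $\|v_i\|\le\|w_i\|+\|u^*-u^\dagger\|\le C\sigma$.

If $k>i$, Lemma 3.6 gives

$$
\Phi_k\le C\sigma^2\Big(\vartheta+\frac C{k-i}\Big)^{k-i}\le C\mathrm e^{C/\vartheta}\sigma^2\vartheta^{k-i}.
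$$

If $k\le i$, we use $\Phi_k\le\Phi_0\vartheta^{k-i}$. In both cases the result follows from (3.17), because $\vartheta^{-i}$ is at most a fixed power of $2+D/\sigma$. $\square$

Gordon's theorem also bounds $\kappa$ for penalized problems. Suppose $g(u^\dagger)<\infty$ and $\|r^*\|\ge\|\xi\|$. Then $F(u^*)\le F(u^\dagger)$ forces $g(u^*)\le g(u^\dagger)$. If this sublevel set satisfies the hypothesis on $\mathcal U$ in Theorem 3.8, then (3.18) gives $\kappa\le2/(1-\sqrt\rho)$.

## 4. Optimality of the rate

In this section an algorithm may know $f$ and all deterministic data, use randomness, and perform arbitrary measurable computations. It learns about $A$ only through products with $A$ and $A^T$.

**Theorem 4.1.** *Fix $\rho\in(0,1)$, $\sigma>0$ and integers $k,l\ge0$. Consider (1.3) with $g=0$, $u^\dagger=0$, $m\to\infty$ and $n/m\to\rho$. Then $\kappa\to1/(1-\rho)$ in probability. The output $\hat u$ of any algorithm that uses at most $k$ products with $A^T$ and $l$ products with $A$ satisfies*

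$$
\mathbb P\Big\{F(\hat u)-F^*\ge\tfrac12\sigma^2(1-\rho)\rho^{k+1}\Big\}\to1 .
$$

*Proof.* Write $o(1)$ for a scalar or vector that tends to zero in probability. We use the standard limits

$$
\|f\|\to\sigma,\qquad\|r^*\|^2\to(1-\rho)\sigma^2,\qquad\|u^*\|^2\to\frac{\rho\sigma^2}{1-\rho}, \tag{4.1}
$$

and the convergence of the extreme singular values of $A$ to $1\pm\sqrt\rho$. The limit of $\kappa$ follows from (4.1).

The vector $f$ and the randomness of the algorithm are independent of $A$. After conditioning on them, Lemma 3.2 applies. We insert extra requests into the run, and we let $\mathcal X$ and $\mathcal Y$ be the current spans of all right and left request vectors. At each moment one unit vector is *pending*, starting with $y_0=f/\|f\|$.

- Suppose $y_j$ is pending and the algorithm is about to multiply by $A^T$. We first request $A^Ty_j$. Its normalized component orthogonal to $\mathcal X$ is called $e_{j+1}$ and becomes pending.
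- Suppose $e_j$ is pending and the algorithm is about to multiply by $A$. We first request $Ae_j$. Its normalized component orthogonal to $\mathcal Y$ is called $y_j$ and becomes pending.

When the algorithm outputs $\hat u$, the product $A^Ty_k$ has not been requested. We then continue the extra requests until it has. A pending vector is always orthogonal to all earlier request vectors on its side. In particular, the $y_j$ are orthonormal.

We claim that, with $e_0=0$,

$$
A^Ty_j=e_j+\sqrt\rho\,e_{j+1}+o(1),\qquad0\le j\le k. \tag{4.2}
$$

Consider the moment when $A^Ty_j$ is requested. By Lemma 3.2, its component in $\mathcal X^\perp$ is a fresh Gaussian vector, with norm $\sqrt\rho+o(1)$. To find its component in $\mathcal X$, orthonormalize the right request vectors in the order of their use. There are three kinds of basis vectors.

- For $e_j$ itself, when $j\ge1$, the number $\langle y_j,Ae_j\rangle$ is the norm of a fresh Gaussian vector of dimension $m-O(1)$. It equals $1+o(1)$.
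- For a basis vector $x$ preceding $e_j$, the vector $Ax$ was known before $y_j$ was drawn uniformly from a sphere of dimension $m-O(1)$. Hence $\langle y_j,Ax\rangle=o(1)$.
- For a basis vector $x$ added while $y_j$ was pending, Lemma 3.2 gives $\langle y_j,Ax\rangle\sim N(0,1/m)$.

The dimension of $\mathcal X$ is bounded, so (4.2) follows.

Put $y=\sum_{j=0}^k(-\sqrt\rho)^jy_j$. Then

$$
\langle y,f\rangle=\|f\|,\qquad\|y\|^2=\frac{1-\rho^{k+1}}{1-\rho},\qquad A^Ty=(-1)^k\rho^{(k+1)/2}e_{k+1}+o(1).
$$

The direction $e_{k+1}$ is drawn after $\hat u$ is fixed, so $|\langle y,A\hat u\rangle|\le o(1)\|\hat u\|$. The smallest singular value of $A$ is bounded away from zero in probability. Therefore

$$
\|f\|\le\|y\|\,\|A\hat u-f\|+o(1)\big(\|A\hat u-f\|+\|f\|\big).
$$

Together with (4.1), this gives

$$
F(\hat u)-F^*\ge\frac{\sigma^2(1-\rho)}2\cdot\frac{\rho^{k+1}}{1-\rho^{k+1}}-o(1),
$$

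which proves the theorem. $\square$

Fix $\gamma>1$. Call $\vartheta\in(0,1)$ *attainable* if for every $S\ge0$ there is a constant $C$ with the following property. For each $k\ge1$, some algorithm that uses at most $k+1$ products with each of $A$ and $A^T$ satisfies

$$
\lim_{m\to\infty}\ \sup\ \mathbb P\big\{\kappa\le\gamma\ \text{ and }\ F(\hat u)-F^*>C\vartheta^kE_0\big\}=0 .
$$

The supremum is over all $n,g,u^\dagger,u_0,\sigma$ in the model (1.3) with $D\le S\sigma$.

**Corollary 4.2.** *The infimum of the attainable factors is exactly $1-1/\gamma$.*

*Proof.* Let $\vartheta>1-1/\gamma$, and define $\delta$ by $\vartheta=1-(1-\delta)/\gamma$. Theorem 3.7(i) shows that $\vartheta$ is attainable with $C=\exp(4S^2/\vartheta)$.

Let $\vartheta<1-1/\gamma$, and apply Theorem 4.1 with $\vartheta<\rho<1-1/\gamma$ and $u_0=0$. Then $D=0$ and $\mathbb P\{\kappa\le\gamma\}\to1$. By (4.1), $E_0$ converges in probability to a constant. With probability tending to one, the error is at least $\frac12\sigma^2(1-\rho)\rho^{k+2}$. For any given $C$, this exceeds $C\vartheta^kE_0$ once $k$ is large. $\square$

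The instance in Theorem 4.1 is also the case $\mathcal U=\mathbb R^n$, $m_0=n$ of Theorem 3.8. Hence no algorithm satisfies the conclusion of that theorem with $\vartheta<\rho$.

## 5. Conclusions

For Gaussian measurements and noise, and for large $m$, the optimal linear rate over all convex regularized least squares problems with $\kappa\le\gamma$ is $1-1/\gamma$ per pair of products with $A$ and $A^T$. A proximal method with stepsize $\gamma$, subspace memory and exact subproblem solves approaches this rate after a delay that is independent of the target accuracy. Neither the stepsize nor the rate involves $\|A\|$.

We have not shown that the same rate is possible with a single Euclidean proximal step per product. It also remains open how small the delay can be made for general penalties, and whether a similar result holds for structured operators such as those of parallel imaging.
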